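\documentclass[aip,cha,10pt,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{Dynamic stability of lossy power grids under fluctuating injections: A sharp logarithmic law for periodic networks with voltage dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How strongly may the power injections of a large grid fluctuate before one of its lines is overloaded?
This article answers the question for the nonlinear third-order model of synchronous machines on spatially periodic networks, with an arbitrary unit cell and in any dimension.
All lines are resistive, the machines satisfy an explicit damping condition, and the scheduled power is periodic and balanced in each cell.
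The fluctuations are bounded but otherwise arbitrary in space and time.
For a grid of side $L$ and a limit $\sigma$ on the line angles, the largest amplitude that is safe for all times is asymptotic to $\ell_*\sigma^2/(2\ln^2L)$, as first $L\to\infty$ and then $\sigma\to0$.
Here $\ell_*\sigma^2$ is the smallest Ohmic loss per machine of a uniform transit flow that uses up the angle margin.
Inertia, damping and voltage relaxation times do not enter this formula.
Without losses the safe amplitude is $O(\sigma/L)$.
The proof rests on an approximate comparison principle that holds in the presence of inertia and voltage dynamics.
\end{abstract}

\maketitle

\begin{quotation}
In a lossless grid, a small surplus spread over a wide region must leave through the lines at its border, so the tolerable surplus shrinks as the grid grows.
Resistive lines can dissipate the surplus on its way.
For constant imbalances, work on oscillator chains suggests that the size of the grid then ceases to matter.
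Wind and solar generation, however, vary in time.
This article shows, for periodic networks of synchronous machines with small line angles, that a travelling deficit can build up flows far larger than its own size suggests.
The worst possible amplification grows with the logarithm of the size of the grid, and its leading coefficient is determined exactly.
\end{quotation}

\section{Introduction}

The stability of a power grid depends jointly on its network, on the resistance of its lines and on the dynamics of its voltages.
B\"ottcher, Witthaut and Rydin Gorj\~ao~\cite{Boettcher} studied these three ingredients together in the third-order model, motivated by rising loads and fluctuating renewable generation.
They derived criteria for the linear stability of a given equilibrium, to leading order in the losses, and concluded that losses raise the algebraic connectivity that a grid needs.
The question behind that work is a nonlinear one: which fluctuations can a large lossy grid withstand?

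Most analytical results on lossy grids concern small signals.
Examples are the local certificates of Gholami and Sun for fixed voltages~\cite{Gholami} and of Niehues \textit{et al.} for a uniform ratio of resistance to reactance~\cite{Niehues}.
Large signals are harder, since lossy grids have no general energy function~\cite{Chiang}.
The nonlinear conditions of D\"orfler and Bullo~\cite{Doerfler} and of Delabays and Bullo~\cite{Delabays} treat phase oscillators and deteriorate with the algebraic connectivity.
Recent existence conditions that allow for uncertain voltages neglect the losses~\cite{Bacic}.

Oscillator lattices suggest that losses can also help.
With an odd coupling function, long disordered chains do not lock~\cite{Strogatz}.
With a non-odd one, such as losses produce, locking can persist at any length~\cite{Kopell,Sakaguchi,Ostborn}.
A continuum approximation by a viscous Hamilton--Jacobi equation explains the effect~\cite{Sakaguchi,Moroney}.
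These works concern constant natural frequencies.
For inviscid Hamilton--Jacobi equations with a bounded time-dependent potential, Khanin, Khmelev and Sobolevskii~\cite{Khanin} found that the velocities of minimising paths can grow logarithmically in time, and no faster.
Their accelerating potential well and their comparison of a minimiser with straight paths are the origin of the strategy used here.

This article determines the worst-case tolerance to fluctuations in the third-order model itself.
The network is periodic with $L^d$ cells, every line is resistive, the machines satisfy the damping condition~\eqref{eq:damping}, and the schedule is periodic and balanced.
Let $p_c$ be the largest fluctuation amplitude for which all line angles stay below $\sigma$ during a time $\TT\le\infty$.
We prove
\begin{equation}\label{eq:law}
 p_c\sim\frac{\ell_*\sigma^2}{2\ln^2\min(L,\TT)}
\end{equation}
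as first $\min(L,\TT)\to\infty$ and then $\sigma\to0$.
The constant $\ell_*$ is obtained from a linear power flow in one cell.
There is no expansion in the losses, and neither the inertia nor the voltages are eliminated.
The main obstacle is that the model does not preserve any evident order between trajectories, whereas Hamilton--Jacobi theory relies on such an order.
An exponentially weighted energy restores it up to a controlled error.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:linear} constructs the equilibria that carry a uniform transit flow and shows that trajectories stay locally close to them.
Section~\ref{sec:analytic} contains the comparison principle.
Section~\ref{sec:criterion} proves~\eqref{eq:law}, Section~\ref{sec:examples} evaluates it for model systems, and Section~\ref{sec:conclusion} concludes.

\section{Modelling extended power grids with fluctuating injections}\label{sec:model}

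\subsection{Third-order model with resistive lines}

Machine $j$ has a rotor angle $\delta_j\in\mathbb R$, a frequency $\omega_j$ and a transient voltage $E_j$.
They obey~\cite{Boettcher}
\begin{equation}\label{eq:model}
\begin{gathered}
 \dot\delta_j=\omega_j,\qquad
 M_j\dot\omega_j=P^m_j-D_j\omega_j-P_j,\qquad
 T_j\dot E_j=E^f_j-E_j-X_jQ_j/E_j,\\
 Q_j+iP_j=\sum_{l\sim j}(b_{jl}+ig_{jl})\left(E_j^2-E_jE_le^{-i\theta_{jl}}\right),\qquad \theta_{jl}=\delta_j-\delta_l .
\end{gathered}
\end{equation}
The inertia $M_j$, the damping $D_j$, the relaxation time $T_j$ and the difference $X_j$ of static and transient reactance are positive.
So are the line parameters $b_{jl}=b_{lj}$ and $g_{jl}=g_{lj}$.
The nodal admittance matrix has off-diagonal entries $-g_{jl}+ib_{jl}$ and zero row sums, so there are no shunts.

We write $\Delta y=y_j-y_l$ and drop the indices of $b$ and $g$ in sums over neighbours or lines.
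If $P_{jl}$ is the contribution of the line $(j,l)$ to $P_j$, the loss on that line is
\begin{equation}\label{eq:loss}
 P_{jl}+P_{lj}=g_{jl}\,|E_je^{i\delta_j}-E_le^{i\delta_l}|^2 .
\end{equation}
With $u_j=\ln E_j$ and $\tau_j=T_j/X_j$, the voltage equation becomes
\[
 \tau_j\dot u_j=-R_j,\qquad R_j=(1-E^f_j/E_j)/X_j+Q_j/E_j^2 .
\]

We assume that there is a number $\lambda>0$ with
\begin{equation}\label{eq:damping}
 \lambda D_j>M_j+\frac{\lambda^2}{2}\sum_{l\sim j}\frac{g_{jl}^2}{b_{jl}}\qquad\text{for all }j.
\end{equation}
If all nodes are alike, this reads $D^2>2M\sum_l g^2/b$.
For any given inertia and damping it holds once the losses are small enough.

\subsection{Periodic networks and transit flows}

Take an infinite connected graph of bounded degree on which $\mathbb Z^d$ acts freely, with $n$ orbits of nodes.
A \emph{cell} is a translate of a fixed set of $n$ representatives, and $[j]\in\mathbb Z^d$ labels the cell of $j$.
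A quantity is \emph{periodic} if it is the same in all cells.
All machine and line parameters are periodic, but they may vary freely within a cell.
The grid of side $L$ is the quotient by $L\mathbb Z^d$.
We regard its states as $L\mathbb Z^d$-invariant states of the infinite graph.

Let $\sigma$ be the limit on the line angles.
The inputs are
\[
 P^m_j(t)=\sigma\bar P_j+\pi_j(t),\qquad E^f_j=1+\sigma\bar E_j .
\]
The \emph{schedule} $(\bar P,\bar E)$ is fixed and periodic, and $\bar P$ sums to zero over a cell.
The \emph{fluctuations} $\pi_j(t)$ are measurable and need not be periodic or balanced.

The linearised power flow for angles $y$ and voltage deviations $\epsilon$ is
\begin{equation}\label{eq:lpf}
 \sum_{l\sim j}(b\Delta y+g\Delta\epsilon)=\bar P_j,\qquad
 \frac{\epsilon_j}{X_j}+\sum_{l\sim j}(b\Delta\epsilon-g\Delta y)=\frac{\bar E_j}{X_j}.
\end{equation}
Multiply by $y_j$ and $\epsilon_j$, add, and sum over a cell.
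The terms with $g$ cancel, so a periodic solution of the homogeneous system has constant $y$ and $\epsilon=0$.
Hence the periodic problem is solvable exactly when the data of the first equation sum to zero.
Let $\bar\theta_{jl}=y_j-y_l$ and $\bar u_j=\epsilon_j$ be its solution for the schedule.
We assume that the schedule leaves a margin on every line,
\begin{equation}\label{eq:margin}
 |\bar\theta_{jl}|<1 .
\end{equation}

For each $\xi\in\mathbb R^d$, the same argument gives a solution of the homogeneous system for which $y_j-\xi\cdot[j]$ and $\epsilon_j$ are periodic.
It is linear in $\xi$,
\[
 y_j=\xi\cdot x_j,\qquad \epsilon_j=\xi\cdot z_j ,
\]
and describes a uniform \emph{transit flow}.
We use $x_j\in\mathbb R^d$ as the position of machine $j$.
The loss per machine of this flow, and its smallest value among the flows that use up the margin, are
\begin{equation}\label{eq:ell}
 \ell(\xi)=\frac1n\sum_{\text{lines of a cell}}g\left[(\xi\cdot\Delta x)^2+(\xi\cdot\Delta z)^2\right],\qquad
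 \ell_*=\min\Big\{\ell(\xi):\max_{j\sim l}|\bar\theta_{jl}+\xi\cdot\Delta x|\ge1\Big\}.
\end{equation}
The sum contains one line from each orbit.
The form $\ell$ is positive definite because the vectors $\Delta x$ span $\mathbb R^d$.

\subsection{Tolerance to fluctuations}

For small $\sigma$ and $\pi=0$ there is a periodic synchronous state with angles $\sigma\bar\theta_{jl}+O(\sigma^2)$, see Lemma~\ref{lem:waves}.
The grid starts in this \emph{scheduled state} at $t=0$.
Its \emph{tolerance}, for a horizon $\TT\le\infty$, is
\[
 p_c=\sup\big\{p:\ \text{all fluctuations with }|\pi_j(t)|\le p\text{ keep }|\theta_{jl}(t)|<\sigma\text{ on all lines for }0\le t\le\TT\big\}.
\]

Let $D_\Sigma$ be the total damping of a cell.
A linear change of the coordinates $x$, $z$ and $\xi$ does not alter $\ell_*$, so we may assume
\begin{equation}\label{eq:norm}
 \frac{n\,\ell(\xi)}{D_\Sigma}=\frac{|\xi|^2}2 .
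\end{equation}
Then
\begin{equation}\label{eq:a}
 \ell_*=\frac{D_\Sigma a^2}{2n},\qquad a=\min_{(j,l):\,x_j\ne x_l}\frac{1-\bar\theta_{jl}}{|x_j-x_l|},
\end{equation}
where the minimum runs over oriented lines.
We put $q=np/D_\Sigma$.
To leading order, this is the frequency shift caused by a surplus $p$ at every machine.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on the periodic network, on $\lambda$ and on the schedule.
They never depend on $L$, $\TT$, $p$ or $\sigma$, and $\sigma$ is always taken sufficiently small.
Fix $C_0\ge\max(1,a)$ such that the graph distance between any $j$ and $l$ is at most $C_0(1+|x_j-x_l|)$, and put $A=20C_0$.

\section{Equilibria and linear stability analysis}\label{sec:linear}

\subsection{Linear stability of the unloaded grid}

Linearising~\eqref{eq:model} at $\delta=\omega=u=0$, with $P^m=0$ and $E^f=1$, gives
\begin{equation}\label{eq:lin}
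 \dot y_j=\nu_j,\qquad
 M_j\dot\nu_j=-D_j\nu_j-\sum_{l\sim j}(b\Delta y+g\Delta\epsilon),\qquad
 \tau_j\dot\epsilon_j=-\frac{\epsilon_j}{X_j}-\sum_{l\sim j}(b\Delta\epsilon-g\Delta y).
\end{equation}
We abbreviate this as $\dot Y=JY$ with $Y=(y,\nu,\epsilon)$.
The part of $Y$ that is insensitive to a global phase shift is $\Pi Y=(\Delta y,\nu,\epsilon)$.
Three local quadratic forms will be used repeatedly:
\begin{align*}
 Z_j^2&=\nu_j^2+\epsilon_j^2+\sum_{l\sim j}\left[(\Delta y)^2+(\Delta\epsilon)^2\right],\\
 G_j&=\tfrac12\tau_j\epsilon_j^2+\tfrac\lambda2M_j\nu_j^2+\tfrac\lambda4\sum_{l\sim j}b(\Delta y)^2,\\
 \mathcal D_j&=\frac{\epsilon_j^2}{X_j}+(\lambda D_j-M_j)\nu_j^2+\sum_{l\sim j}\left[\lambda g\,\nu_j\Delta\epsilon+\tfrac b2(\Delta y)^2+\tfrac b2(\Delta\epsilon)^2\right].
\end{align*}
Completing the square in $\Delta\epsilon$ and using~\eqref{eq:damping} shows that
\begin{equation}\label{eq:coercive}
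 \mathcal D_j\ge cZ_j^2 .
\end{equation}

\begin{lemma}\label{lem:decay}
In the supremum norm on the infinite graph, $\|\Pi e^{tJ}Y\|\le C(1+t)^{-1/2}\|Y\|$.
If $Y$ is periodic, then $\|\Pi e^{tJ}Y\|\le Ce^{-ct}\|Y\|$.
\end{lemma}

\begin{proof}
Consider Bloch waves, which are periodic vectors multiplied by $e^{i\zeta\cdot[j]}$ with $\zeta\in[-\pi,\pi]^d$.
On them $J$ and $\Pi$ act as matrices $J(\zeta)$ and $\Pi(\zeta)$ that are analytic in $\zeta$.
Extend the quadratic forms to hermitian ones and sum over a cell:
\[
 W=\sum_j\left(\tfrac12D_jy_j^2+M_jy_j\nu_j+G_j\right).
\]
Since $\lambda D_j>M_j$, this form is uniformly equivalent to $|Y|^2$.
Summation by parts in~\eqref{eq:lin} gives $\dot W=-\sum_j\mathcal D_j\le-c|\Pi Y|^2$, because the two terms $g\Delta y\Delta\epsilon$ cancel.
Summing $\Delta y$ along paths from a node to its translates gives $|\Pi Y|\ge c|\zeta||Y|$.
Hence the spectrum of $J(\zeta)$ has real part at most $-c|\zeta|^2$.

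At $\zeta=0$ all solutions are bounded, and an eigenvector with an imaginary eigenvalue lies in $\ker\Pi(0)$, which consists of the phase shifts.
So $0$ is a simple eigenvalue of $J(0)$ and all others have negative real part.
This proves the second claim.

Near $\zeta=0$ let $\Lambda(\zeta)$ be the eigenvalue that continues $0$, with projection $\mathsf P(\zeta)$.
Then $\Lambda(\zeta)=iv\cdot\zeta+O(|\zeta|^2)$ for a real vector $v$, and $\Pi(0)\mathsf P(0)=0$.
Take a smooth cutoff $\eta$ equal to one near $0$ and with small support, and write
\[
 \Pi(\zeta)e^{tJ(\zeta)}=e^{itv\cdot\zeta}m_t(\zeta)+\text{remainder},\qquad
 m_t=\eta\,\Pi\,\mathsf P\,e^{t(\Lambda-iv\cdot\zeta)} .
\]
The remainder and all its $\zeta$-derivatives decay exponentially in $t$, so the same holds for the $\ell^1$ norm of its kernel.
For $t\ge1$ and every multi-index $\alpha$ we have $|\partial^\alpha m_t|\le C_\alpha t^{(|\alpha|-1)/2}e^{-c|\zeta|^2t}$.
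Integration by parts bounds the kernel of the first term at $x\in\mathbb Z^d$ by
\[
 Ct^{-(d+1)/2}\big(1+|x+tv|/\sqrt t\,\big)^{-d-1}.
\]
The sum over $x$ is at most $Ct^{-1/2}$.
For $t\le1$ the claim holds because $J$ is bounded.
\end{proof}

Corollary~5 of Ref.~\cite{Boettcher} asks for a minimal connectivity even without load.
In the model~\eqref{eq:model}, where each line also contributes its conductance to the diagonal of the admittance matrix, the cancellation in $\dot W$ removes any such requirement.

\subsection{Equilibria with a transit flow}

\begin{lemma}\label{lem:waves}
There are periodic $\chi_j,U_j,w_j,\rho_j$ and a number $\Omega$, all smooth in $(\xi,\sigma)$ near $(0,0)$, with the following properties.
\begin{itemize}
\item[(a)] For $\pi=0$, the state $\delta_j=\xi\cdot x_j+\chi_j+\Omega t$, $u_j=U_j$ solves~\eqref{eq:model} on the infinite graph.
At $(0,0)$ we have $\chi=U=\Omega=0$, $\nabla_\xi\Omega=0$ and $\nabla_\xi^2\Omega=-I$.
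At $\xi=0$ we have $\Delta\chi=\sigma\bar\theta+O(\sigma^2)$ and $U=\sigma\bar u+O(\sigma^2)$.
\item[(b)] Let $P_j'$ and $R_j'$ be the linearisations of $P_j$ and $R_j$ at this state, applied to $(y,\epsilon)$. Write
\[
 w_jP_j'+\rho_jR_j'=\sum_{l\sim j}\alpha_{jl}(y_j-y_l)+\sum_l\gamma_{jl}\epsilon_l .
\]
Then
\begin{equation}\label{eq:adjoint}
 \sum_l(\alpha_{jl}-\alpha_{lj})=0,\qquad \sum_j\gamma_{jl}=0 .
\end{equation}
At $(0,0)$ we have $w=1$ and $\rho=0$, and $\alpha_{jl}=b_{jl}$ and $\gamma_{jl}=-g_{jl}$ for $l\sim j$.
\end{itemize}
\end{lemma}

\begin{proof}
We solve the $2n$ equations $P_j+D_j\Omega=\sigma\bar P_j$ and $R_j=0$, with $\chi$ fixed to zero at one node.
Consider the kernel of their derivative in $(\chi,U,\Omega)$ at the origin.
Summing the active power equations shows that its $\Omega$-component vanishes, and the rest vanishes by the discussion of~\eqref{eq:lpf}.
The implicit function theorem therefore applies.
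By~\eqref{eq:loss}, $-D_\Sigma\Omega$ is the loss in a cell, which is of second order.
The first-order terms of the state thus solve~\eqref{eq:lpf}.
At $\sigma=0$ the loss is $n\ell(\xi)+O(|\xi|^3)$, and~\eqref{eq:norm} completes (a).

On periodic vectors, the map $(y,\epsilon)\mapsto(P',R')$ always annihilates the phase shifts.
It has corank one at the origin, and hence also nearby.
Its left kernel is spanned by a smooth vector $(w,\rho)$ equal to $(1,0)$ at the origin.
Written out and extended by periodicity, this is~\eqref{eq:adjoint}.
\end{proof}

The weights in (b) form the left kernel associated with the phase-shift symmetry, whose role in lossy grids is studied in Ref.~\cite{Ishizaki}.
The scheduled state is the one with $\xi=0$.

We now suppress the argument $\sigma$ and pass to a moving frame.
Angles are measured relative to $\Omega(0)t$, and
\[
 x_j(t)=x_j+t\,\nabla\Omega(0),\qquad
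 H(\xi)=\Omega(0)+\xi\cdot\nabla\Omega(0)-\Omega(\xi).
\]
The positions move rigidly with speed $O(\sigma)$, and the equilibria read $\delta_j=\xi\cdot x_j(t)+\chi_j-H(\xi)t$.
Moreover,
\begin{equation}\label{eq:H}
 H(0)=0,\qquad \nabla H(0)=0,\qquad \nabla^2H=I+O(\sigma)\quad\text{for }|\xi|\le2A\sigma .
\end{equation}

\subsection{Local structure of trajectories}

Extend a trajectory to $t<0$ by the scheduled state, with $\pi=0$.
Call it \emph{admissible} up to time $t_*$ if $|\pi_j|\le p\le\sigma^2$ and $|\theta_{jl}|\le\sigma$ on all lines for all $t\le t_*$.

\begin{lemma}\label{lem:local}
Along an admissible trajectory, $|u_j|+|\omega_j|\le C\sigma$.
At each time there are vectors $\xi_j=O(\sigma)$ such that
\begin{align}
 &|\theta_{jl}-\sigma\bar\theta_{jl}-\xi_j\cdot(x_j-x_l)|+|u_j-\sigma\bar u_j-\xi_j\cdot z_j|\le C\sigma^{3/2}&&\text{for }l\sim j,\label{eq:loc1}\\
 &|\xi_j-\xi_l|\le C\sigma^{3/2}(1+|x_j-x_l|)^{1/2}&&\text{for all }j,l,\label{eq:loc2}\\
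 &\delta_l-\delta_j=\xi_j\cdot(x_l-x_j)+O\big(\sigma+\sigma^{3/2}|x_l-x_j|^{3/2}\big)&&\text{for all }j,l.\label{eq:loc3}
\end{align}
\end{lemma}

\begin{proof}
The voltage equation has the form
\[
 T_j\dot E_j=-(E_j-1)-X_j\sum_{l\sim j}b\,\Delta E+O\big(\sigma(1+\|E\|)\big).
\]
By the maximum principle, its linear part contracts $\|E-1\|$ exponentially.
Hence $E=1+O(\sigma)$.
It follows that $P_j=O(\sigma)$, and the swing equation gives $\omega_j=O(\sigma)$.

The deviation $Y=(y,\nu,\epsilon)$ from the scheduled state therefore satisfies $\|\Pi Y\|\le C\sigma$ and $\dot Y=JY+O(\sigma^2)$.
Let $\mathsf S$ be a lattice translation of length at most $r$, where $r\ge1$.
It commutes with $J$ and $\Pi$, and $\|(\mathsf S-1)Y'\|\le Cr\|\Pi Y'\|$ for every $Y'$.
Applying Lemma~\ref{lem:decay} once, or twice with time $t/2$, gives
\[
 \|(\mathsf S-1)\Pi e^{tJ}\|\le C\min\left\{(1+t)^{-1/2},\,r(1+t)^{-1}\right\}\le Cr^{1/2}(1+t)^{-3/4}.
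\]
Use Duhamel's formula over a time $\sigma^{-2}$.
The initial term is at most $C\sigma\|(\mathsf S-1)Y\|\le C\sigma^2r$, and the integral is at most $C\sigma^{3/2}r^{1/2}$.
Thus
\begin{equation}\label{eq:shift}
 \|(\mathsf S-1)\Pi Y\|\le C\sigma^{3/2}r^{1/2}
\end{equation}
for $r\le1/\sigma$.
For larger $r$ this bound is trivial.

Choose corresponding reference nodes in all cells.
In the cell with reference node $o$, define $\xi_j=\xi$ by $\xi\cdot(x_{o'}-x_o)=y_{o'}-y_o$, where $o'$ runs over the $d$ unit translates of $o$.
Then $\xi=O(\sigma)$, and~\eqref{eq:shift} gives both~\eqref{eq:loc2} and $\dot\xi=O(\sigma^{3/2})$.

Subtract from $Y$ the vector $(\xi\cdot(x_j-x_o),0,\xi\cdot z_j)$, which $J$ annihilates.
Let $\tilde Y$ be the periodic vector that agrees with the difference on this cell.
By~\eqref{eq:shift}, it also agrees with the difference at neighbouring nodes up to $O(\sigma^{3/2})$.
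Hence $\mathrm d\tilde Y/\mathrm dt=J\tilde Y+O(\sigma^{3/2})$, with $\tilde Y(0)=0$.
The second part of Lemma~\ref{lem:decay} gives $\Pi\tilde Y=O(\sigma^{3/2})$, which proves~\eqref{eq:loc1}.

Finally, sum~\eqref{eq:loc1} along a shortest path and use~\eqref{eq:loc2}.
The terms $\sigma\bar\theta$ telescope to $O(\sigma)$, and~\eqref{eq:loc3} follows.
\end{proof}

\section{Analytic results for the nonlinear dynamics}\label{sec:analytic}

\subsection{A comparison principle}

Formal modulation theory~\cite{Howard} suggests that on large scales the angles follow $\partial_t\varphi+H(\nabla\varphi)=qf$, with a forcing $|f|\le1$.
The next lemma shows that they respect the supersolutions and subsolutions of this equation.
Dressing a test function with the exact periodic equilibria is in the spirit of Evans' perturbed test functions~\cite{Evans}.
An exponential weight takes the place of the pointwise maximum principle used there.

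\begin{lemma}\label{lem:comparison}
Let a trajectory be admissible up to $t_1$, and let $t_0<t_1$.
Let $\varphi$ be Lipschitz on $\mathbb R^d\times[t_0,t_1]$, with $|\nabla\varphi|\le2A\sigma$.
Suppose that $\nabla\varphi$ is $\mu$-Lipschitz in space and time, where $0<\mu\le\sigma$.
Let $f:\mathbb R^d\to[-1,1]$ be $\sigma$-Lipschitz.
Assume, for one choice of sign, that for almost all $t$ and all $x$ and $j$
\[
 \pm\big(\partial_t\varphi+H(\nabla\varphi)-qf\big)\ge0,\qquad
 \pm\big(pf(x_j(t))-\pi_j(t)\big)\ge0 .
\]
Then $\Phi(t)=\sup_j\pm\big(\delta_j(t)-\varphi(x_j(t),t)\big)$ satisfies
\[
 \Phi(t_1)\le\Phi(t_0)+C(\sqrt\sigma\,q+\mu)(t_1-t_0)+C\sqrt\sigma\ln(1/\mu).
\]
\end{lemma}

\begin{proof}
We may assume $\Phi(t_0)<\infty$.
Fix a machine $o$.
In this proof $\xi_j=\nabla\varphi(x_j(t),t)$, and the objects of Lemma~\ref{lem:waves} that belong to machine $j$ are evaluated at $\xi_j$.
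Put
\[
 y_j=\delta_j-\varphi(x_j(t),t)-\chi_j\mp\mu|x_j-x_o|,\qquad
 \nu_j=\omega_j-\Omega(\xi_j),\qquad \epsilon_j=u_j-U_j .
\]
Then $Z_j=O(\sigma)$.
Let $r_j$ be the value of $\partial_t\varphi+H(\nabla\varphi)$ at $(x_j(t),t)$.
The quantities $\dot\xi_j$, $\Delta\xi$ and $\Delta r$ are $O(\mu)$.
Expanding around the equilibrium with slope $\xi_j$ gives
\begin{equation}\label{eq:relative}
\begin{aligned}
 \dot y_j&=\nu_j-r_j+O(\mu),\\
 M_j\dot\nu_j&=-D_j\nu_j-P_j'+\pi_j+O(\mu+Z_j^2),\\
 \tau_j\dot\epsilon_j&=-R_j'+O(\mu+Z_j^2).
\end{aligned}
\end{equation}

\emph{The functional.}
Let $k=\pm\sigma^{-1/2}$ and $\psi_j=e^{ky_j}$, and define
\[
 F_j=\psi_j\left[w_jD_j+k\,(w_jM_j\nu_j+\rho_j\tau_j\epsilon_j)+k^2G_j\right].
\]
Both $1/|k|$ and $|k|\sigma$ equal $\sqrt\sigma$.
Hence $F_j=\psi_jD_j(1+O(\sqrt\sigma))$, and $\psi_l=\psi_j(1+O(\sqrt\sigma))$ for nodes at bounded distance.
The term $\mu|x_j-x_o|$ makes all sums below converge uniformly on $[t_0,t_1]$.
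We write $\simeq$ for equality up to
\begin{equation}\label{eq:errors}
 O\Big(\sum_j\psi_j\big[\sqrt\sigma\,k^2Z_j^2+|k|(\mu+\sqrt\sigma\,q)\big]\Big).
\end{equation}

Differentiate $F_j$ using~\eqref{eq:relative}.
The two terms $k\psi_jw_jD_j\nu_j$ cancel.
The nonlinear remainders $|k|Z_j^2$, the cubic term $k^3\nu_jG_j$ and the term $k^2\rho_j\tau_j\nu_j\epsilon_j$ all fit into~\eqref{eq:errors}.
So do the derivatives of $w_j$ and $\rho_j$.
Therefore
\begin{equation}\label{eq:Fdot}
 \sum_j\dot F_j\simeq k\sum_j(\psi_jw_j\pi_j-r_jF_j)-k\sum_j\psi_j(w_jP_j'+\rho_jR_j')+k^2\sum_j\psi_j(M_j\nu_j^2+\dot G_j).
\end{equation}

\emph{The second sum.}
For neighbours,
\[
 k\psi_j(y_j-y_l)=\psi_j-\psi_l+\tfrac12k^2\psi_j(\Delta y)^2\big(1+O(\sqrt\sigma)\big).
\]
Because the slopes vary from node to node, the identities~\eqref{eq:adjoint} hold up to $O(\mu)$.
The first gives $\sum_{j,l}\alpha_{jl}(\psi_j-\psi_l)\simeq0$.
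The second allows us to replace $\psi_j\gamma_{jl}\epsilon_l$ by $(\psi_j-\psi_l)\gamma_{jl}\epsilon_l$.
No term linear in $\Delta y$ or $\epsilon$ remains.
We may then insert $\alpha_{jl}=b+O(\sigma)$ and $\gamma_{jl}=-g+O(\sigma)$.
A quadratic expression that is antisymmetric in $(j,l)$ contributes only to~\eqref{eq:errors}, since $\psi_l/\psi_j=1+O(\sqrt\sigma)$.
This yields
\[
 k\sum_j\psi_j(w_jP_j'+\rho_jR_j')\simeq\frac{k^2}2\sum_j\psi_j\sum_{l\sim j}\left[b(\Delta y)^2+g\Delta y\Delta\epsilon\right].
\]

\emph{The third sum.}
The coefficients of $P'$ and $R'$ are within $O(\sigma)$ of those in~\eqref{eq:lin}.
Up to $O(\sigma Z_j^2+\sigma\mu+\sigma p)$, we thus have
\[
 \dot G_j=-\frac{\epsilon_j^2}{X_j}-\lambda D_j\nu_j^2-\sum_{l\sim j}\Big[\epsilon_j(b\Delta\epsilon-g\Delta y)+\lambda g\,\nu_j\Delta\epsilon+\tfrac\lambda2b(\nu_j+\nu_l)\Delta y\Big].
\]
The last term in the bracket is antisymmetric.
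The symmetric part of the first is $\tfrac12[b(\Delta\epsilon)^2-g\Delta y\Delta\epsilon]$.
The terms $g\Delta y\Delta\epsilon$ cancel once more, and the last two sums in~\eqref{eq:Fdot} together are $\simeq-k^2\sum_j\psi_j\mathcal D_j$.
By~\eqref{eq:coercive}, this absorbs the terms $\sqrt\sigma k^2Z_j^2$ in~\eqref{eq:errors}.

\emph{The first sum.}
Since $F_j$ and $w_j$ are positive, the hypotheses bound it by
\[
 k\sum_jf(x_j(t))\,(p\psi_jw_j-qF_j).
\]
Within a cell, $f$ varies by $O(\sigma)$ and $\psi$ by a factor $1+O(\sqrt\sigma)$.
As $np=qD_\Sigma$, this bound is $\simeq0$.

Altogether $F=\sum_jF_j$ obeys $\dot F\le C|k|(\sqrt\sigma q+\mu)F$.
Initially $F(t_0)\le C\mu^{-d}e^{|k|\Phi(t_0)}$, and at the end $F(t_1)\ge c\psi_o(t_1)$.
Take logarithms, divide by $|k|$, and use $\chi_o=O(\sigma)$.
The claim follows because $o$ was arbitrary.
\end{proof}

\subsection{A least-action formula for the angles}

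Define the truncated Legendre transform
\[
 \LL(v)=\max_{|\xi|\le A\sigma}\big(\xi\cdot v-H(\xi)\big).
\]
By~\eqref{eq:H}, it is convex and non-negative, with $\LL(0)=0$.
Its gradient is the maximiser, so $|\nabla\LL|\le A\sigma$ and $\nabla\LL$ is $2$-Lipschitz.
For $|v|\le10C_0\sigma$ the maximiser is interior, and
\begin{equation}\label{eq:L}
 \nabla\LL(v)=v+O(\sigma^2),\qquad \nabla^2\LL(v)=I+O(\sigma).
\end{equation}

\begin{lemma}\label{lem:action}
Let a trajectory be admissible up to $t$, let $s\ge\sigma^{-2}$, and fix a machine $j$.
Put $v_l=(x_j(t)-x_l(t-s))/s$ and
\[
 \err(s)=C\big(\sqrt\sigma\,qs+\sigma\sqrt s\,\big).
\]
For every machine $l$,
\begin{equation}\label{eq:upper}
 \delta_j(t)-\delta_l(t-s)\le s\LL(v_l)+qs+\err(s).
\end{equation}
For at least one machine $l$, with $|v_l|\le5C_0\sigma$,
\begin{equation}\label{eq:lower}
 \delta_j(t)-\delta_l(t-s)\ge s\LL(v_l)-qs-\err(s).
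\end{equation}
If $\pi=-p$ during $[t-s,t]$ at all machines within distance $s$ of $j$, then~\eqref{eq:upper} holds with $-qs$ in place of $+qs$.
If $\pi=+p$ there, then~\eqref{eq:lower} holds with $+qs$ in place of $-qs$.
\end{lemma}

\begin{proof}
Let $t'\in[0,s]$ be the time elapsed since $t-s$.
Write $\delta^-_l$ and $x^-_l$ for the angles and positions at time $t-s$.
The function $t'\LL((x-x^-_l)/t')$ solves $\partial_{t'}\varphi+H(\nabla\varphi)=0$ and is non-increasing in $t'$.

For~\eqref{eq:upper}, put $s_0=\sqrt s/\sigma$ and
\[
 \varphi_+(x,t')=\delta_l^-+(t'+s_0)\,\LL\Big(\frac{x-x_l^-}{t'+s_0}\Big).
\]
Its gradient is Lipschitz with constant $C\sigma/\sqrt s$.
At $t'=0$ it is at least $\delta^-_l+A\sigma|x-x^-_l|-C\sigma^2s_0$.
Since $A\ge C_0$, it lies above all initial angles up to $C\sigma\sqrt s$.
Also $\varphi_+(x_j(t),s)\le\delta^-_l+s\LL(v_l)$.

For~\eqref{eq:lower}, consider
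\[
 \varphi_0(x,t')=\min_l\Big[\delta^-_l+t'\LL\Big(\frac{x-x^-_l}{t'}\Big)\Big].
\]
This is a locally finite minimum of solutions.
It solves the equation almost everywhere, has $|\nabla\varphi_0|\le A\sigma$, and satisfies $\varphi_0(x^-_l,t')\le\delta^-_l$.
Let $\varphi_-$ be its spatial mollification at scale $\sqrt s$.
By Jensen's inequality, $\partial_{t'}\varphi_-+H(\nabla\varphi_-)\le0$.
Moreover $|\varphi_--\varphi_0|\le C\sigma\sqrt s$, and $\nabla\varphi_-$ is Lipschitz with constant $C\sigma/\sqrt s$.

Let $l$ attain the minimum at $(x_j(t),s)$.
Comparison with the machine whose initial position is nearest to $x_j(t)$ gives $s\LL(v_l)\le C_0\sigma s|v_l|+C\sigma$.
Choosing $|\xi|=2C_0\sigma$ in the definition of $\LL$ gives $\LL(v)\ge2C_0\sigma|v|-4C_0^2\sigma^2$.
Together these imply $|v_l|\le5C_0\sigma$.

Now apply Lemma~\ref{lem:comparison} with $\mu=C\sigma/\sqrt s$, $f=\pm f_0$ and
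\[
 \varphi=\varphi_\pm\pm t'q\big(f_0(x)+C\sigma\big).
\]
In general take $f_0=1$.
For the two improved statements take a smooth $f_0$ with values in $[-1,1]$ that equals $-1$ at $x_j(t)$ and $1$ beyond distance $s/2$ from this point.
Choose it with $|\nabla f_0|\le C/s$ and $|\nabla^2f_0|\le C/s^2$.
The added term changes $\nabla\varphi$ by $O(q)$, and hence $H(\nabla\varphi)$ by $O(\sigma q)$, which the constant $C\sigma$ compensates.
So the hypotheses of Lemma~\ref{lem:comparison} hold.
Finally, $\mu s+\sqrt\sigma\ln(1/\mu)\le C\sigma\sqrt s$ because $\sigma\sqrt s\ge1$.
\end{proof}

We call a machine $l$ as in~\eqref{eq:lower} a \emph{predecessor} of $j$.

\section{Explicit stability criterion}\label{sec:criterion}

\begin{theorem}\label{thm}
Consider the model~\eqref{eq:model} on a periodic network with $g_{jl}>0$ on all lines.
Assume the damping condition~\eqref{eq:damping} and a periodic, balanced schedule with margin~\eqref{eq:margin}.
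For every $\kappa\in(0,1)$ there is $\sigma_0>0$ with the following property.
If $0<\sigma\le\sigma_0$ and $\Theta=\min(L,\TT)$ is large enough, depending on $\kappa$, $\sigma$ and the periodic data, then
\[
 (1-\kappa)\frac{\ell_*\sigma^2}{2\ln^2\Theta}\;\le\;p_c\;\le\;(1+\kappa)\frac{\ell_*\sigma^2}{2\ln^2\Theta}.
\]
\end{theorem}

By~\eqref{eq:a}, the two amplitudes in the theorem correspond to
\begin{equation}\label{eq:threshold}
 2\sqrt q\,\ln\Theta=\sqrt{1\mp\kappa}\;a\sigma .
\end{equation}
The constant has a simple origin.
Along a chain of predecessors, the velocity has variance at most about $4q$ on every long time interval.
A function with this property can grow like $2\sqrt q$ times the logarithm of the ratio of time scales, and no faster.
The logarithm is extremal here just as in the sharp John--Nirenberg inequality~\cite{Slavin}.
The estimate we need is proved directly.

\subsection{Stability below the threshold}

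\begin{proof}[Proof of the lower bound]
Suppose that it fails.
Then there is a sequence of trajectories with $\sigma\to0$ and $\Theta\to\infty$, satisfying~\eqref{eq:threshold} with $1-\kappa$, on which a line angle first reaches $\sigma$ at a time $t_*\le\TT$.
In particular $p/\sigma^2\to0$, and the trajectories are admissible up to $t_*$.
After translating and passing to a subsequence, we have $\theta_{oo'}(t_*)=\sigma$ for one fixed oriented line $(o,o')$.

\emph{Step 1: the overload extends over a wide region.}
Let $y_j$ and $\nu_j$ be the deviations of angle and frequency from the scheduled state.
For $x'\in\mathbb R^d$ and $t'\le0$ put
\[
 y^\sigma(x',t')=y_j(t_*+t'/\sigma^2)-y_o(t_*),
\]
where $j$ is a machine with $x_j$ nearest to $x_o+x'/\sigma$.
For a test function $\eta$ let $\eta_j=\eta(\sigma(x_j-x_o))$.
Then
\[
 \sum_j\eta_jP_j=\sum_{\rm lines}\Big[\Delta\eta\,\frac{P_{jl}-P_{lj}}2+\frac{\eta_j+\eta_l}2\,(P_{jl}+P_{lj})\Big].
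\]
Here $\tfrac12(P_{jl}-P_{lj})=b\theta_{jl}+g\Delta u+O(\sigma^2)$ and $P_{jl}+P_{lj}=g[\theta_{jl}^2+(\Delta u)^2]+O(\sigma^3)$.

Subtract the same identity for the scheduled state.
The swing equation then shows that $\sigma^d\sum_j\eta_j(D_jy_j+M_j\nu_j)$ has a bounded derivative in $t'$.
In space, $y^\sigma$ is uniformly Lipschitz up to $O(\sigma)$.
Hence a subsequence converges locally uniformly to a function $y^0$.
By~\eqref{eq:loc2} and~\eqref{eq:loc3}, the rescaled slopes $\xi_j/\sigma$ of Lemma~\ref{lem:local} converge locally uniformly to $\nabla y^0$, which is bounded.
Inserting~\eqref{eq:loc1} into the identity above, we obtain in the weak sense
\[
 \partial_{t'}y^0=\nabla\cdot(\mathsf K\nabla y^0)-\mathsf h(\nabla y^0).
\]
Here $\mathsf h$ is a quadratic polynomial, and $\mathsf K$ is a constant matrix with
\[
 D_\Sigma\,\xi\cdot\mathsf K\xi=\sum_{\text{lines of a cell}}\left[b(\xi\cdot\Delta x)^2+g(\xi\cdot\Delta x)(\xi\cdot\Delta z)\right].
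\]
Multiply the homogeneous voltage equation in~\eqref{eq:lpf} by $\epsilon_j=\xi\cdot z_j$ and sum over a cell.
This shows that the terms with $g$ add up to $\sum b(\Delta\epsilon)^2+\sum\epsilon_j^2/X_j\ge0$.
So $\mathsf K$ is positive definite, and $y^0$ is smooth for $t'\le0$ by interior parabolic regularity.

The function $\bar\theta_{oo'}+(x_o-x_{o'})\cdot\nabla y^0$ solves a linear, uniformly parabolic equation with bounded drift and no term of order zero.
By~\eqref{eq:loc1} for the translates of $(o,o')$, it is at most $1$ everywhere and equals $1$ at $(0,0)$.
By the strong maximum principle~\cite{Nirenberg}, a solution of such an equation that attains its maximum at the final time is constant.
Thus $x_o\neq x_{o'}$ by~\eqref{eq:margin}.
By~\eqref{eq:a}, $y^0$ has slope at least $a$ along the unit vector $e$ parallel to $x_o-x_{o'}$.
For every fixed $r>0$ we conclude that
\begin{equation}\label{eq:wide}
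 \liminf\big(\delta_l(t_*)-\delta_o(t_*)\big)\ge ar\qquad\text{if }x_l-x_o=\frac r\sigma\,e+O(1).
\end{equation}

\emph{Step 2: predecessors move slowly.}
Fix a small $h>0$ and a number $S\ge1/h$.
Constants $C_h$ may depend on $h$, and we may assume $\sqrt\sigma\le h$.
Put $s_0=0$, $s_1=S/\sigma^2$ and $s_{i+1}=(1+h)s_i$ for $i\ge1$.
Starting from $j_0=o$, choose successive predecessors $j_i$ at the times $t_*-s_i$.
They define a polygonal path with speed at most $5C_0\sigma$.
Let $m_i$ and $V_i$ be the mean and the variance of its velocity on $[t_*-s_i,t_*]$.

Sum~\eqref{eq:lower} over the first $i$ steps.
The errors add up to at most $C\sqrt\sigma qs_i+C\sigma\sqrt{s_i/h}$.
Compare the sum with~\eqref{eq:upper} for the single step from $j_i$ to $o$.
By~\eqref{eq:L}, the time average of $\LL$ along the path exceeds $\LL(m_i)$ by at least $(1-C\sigma)V_i/2$.
Therefore
\begin{equation}\label{eq:variance}
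 V_i\le4q(1+C\sqrt\sigma)+\frac{C\sigma}{\sqrt{hs_i}}.
\end{equation}
Adding one step changes the mean and the variance according to the exact identity
\begin{equation}\label{eq:update}
 |m_{i+1}-m_i|^2=h\Big(V_{i+1}-\frac{V_i}{1+h}\Big).
\end{equation}

Let $I$ be the first index with $s_I\ge\Theta s_1$.
Consider first the indices $1\le i<I$ with $\sigma/\sqrt{hs_i}>hq$.
For them~\eqref{eq:variance} and~\eqref{eq:update} give $|m_{i+1}-m_i|^2\le C_h\sigma/\sqrt{s_i}$.
These increments form a geometric series with sum at most $C_h\sigma S^{-1/4}$.

The remaining indices form a block of $I'$ consecutive steps, with $hI'\le(1+h)\ln\Theta+h$.
On this block $V_i\le V:=4q(1+Ch)$.
By~\eqref{eq:update}, the squares of the increments add up to at most $V(h+h^2I')$.
By the Cauchy--Schwarz inequality, the increments themselves add up to at most $\sqrt V\,(hI'+1)$.

It remains to bound $m_I$.
At time $t_*-s_I$ any two angles differ by at most $C\sigma\Theta$.
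If $\Theta=L$, this follows from the diameter of the grid.
If $\Theta=\TT$, the time is negative and the grid is in the scheduled state.
Apply~\eqref{eq:upper} with the machine that is nearest to $x_o(t_*)$ at that time, and compare again with the summed inequality~\eqref{eq:lower}.
This gives
\[
 \tfrac14|m_I|^2\le\LL(m_I)\le Cq+\frac{C\sigma\Theta}{s_I}+\frac{C\sigma}{\sqrt{hs_I}}\le Cq+C_h\sigma^2S^{-1/2}.
\]
Combining the three estimates, $|m_1|\le2\sqrt q\,(1+Ch)(\ln\Theta+C)+C_h\sigma S^{-1/4}$.
By~\eqref{eq:threshold},
\begin{equation}\label{eq:slow}
 \limsup|m_1|/\sigma\le a\sqrt{1-\kappa}\,(1+Ch)+C_hS^{-1/4}.
\end{equation}

\emph{Step 3: contradiction.}
Take $l$ as in~\eqref{eq:wide} with $r=hS$.
Use~\eqref{eq:upper} from $j_1$ to $l$ and~\eqref{eq:lower} from $j_1$ to $o$.
Since $qs_1\to0$,
\begin{align*}
 \delta_l(t_*)-\delta_o(t_*)&\le s_1\big[\LL(m_1+h\sigma e)-\LL(m_1)\big]+C\sqrt S+o(1)\\
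 &\le hS\big(|m_1|/\sigma+h\big)+C\sqrt S+o(1).
\end{align*}
With~\eqref{eq:wide} and~\eqref{eq:slow}, this gives
\[
 a\le a\sqrt{1-\kappa}\,(1+Ch)+h+C_hS^{-1/4}.
\]
This is false if $h$ is small enough and then $S$ large enough.
\end{proof}

\subsection{Overload above the threshold}

\begin{proof}[Proof of the upper bound]
Let~\eqref{eq:threshold} hold with $1+\kappa$.
Let $e$ be the unit vector along $x_j-x_l$ for an oriented line that attains the minimum in~\eqref{eq:a}.
We fix a small $h\in(0,1/4)$, then a small $\sigma$, and let $\Theta\to\infty$.

\emph{Step 1: a travelling deficit.}
Put $B=2(1-h)\sqrt q$.
Consider the point whose position at time $\Theta-r$ is
\[
 \Gamma(r)=-Br\ln(\Theta/r)\,e,\qquad0<r\le\Theta .
\]
Its velocity is $B(\ln(\Theta/r)-1)e$, whose length is at most $2C_0\sigma$ for $r\ge1$.
The variance of $\ln r$ on an interval $[r_1,r_2]$ equals $1-x^2e^x/(e^x-1)^2$ with $x=\ln(r_2/r_1)$.
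So the velocity has variance at most $B^2$ on every interval.

Divide $[0,\Theta]$ into $I=\lceil\Theta^{1-h}\rceil$ steps of length $s$.
Put $t_i=\Theta-is$ and $i_0=\lceil\Theta^h\rceil$.
For $i_0\le i\le I$ choose machines $o_i$ with $x_{o_i}(t_i)=\Gamma(is)+O(1)$.
During $(t_{i+1},t_i]$, for $i_0\le i<I$, set $\pi=-p$ within distance $s$ of $o_i$ and of its copies under $L\mathbb Z^d$.
At all other machines and positive times, set $\pi=+p$.

Suppose that no line angle reaches $\sigma$ by time $\Theta$.
Then the trajectory is admissible.
By the order in which the parameters are chosen, $s\ge\sigma^{-2}$ and $\err(s)+C\sigma\le hqs/2$.

\emph{Step 2: predecessors follow the deficit.}
Starting from $j_{i_0}=o_{i_0}$, choose successive predecessors $j_i$ at the times $t_i$.
Call the index $i$ \emph{near} if $j_i$ is within distance $2s$ of $o_i$.
Both chains move at speed $O(\sigma)$ for a time at most $L$, so $j_i$ stays far from the other copies of $o_i$.
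If $i$ is not near, we may therefore choose $j_{i+1}$ according to the improved form of~\eqref{eq:lower}.

Let $i'$ be the last near index below $2i_0$.
Let $i''$ be the first near index from $2i_0$ on, or $I$ if there is none.
Put $S=(i''-i')s$, and let $m$ and $m_\Gamma$ be the mean velocities of the predecessors and of $\Gamma$ on $[t_{i''},t_{i'}]$.
Sum~\eqref{eq:lower} along the predecessors, and the improved form of~\eqref{eq:upper} along the $o_i$.
Convexity, \eqref{eq:L} and the variance bound give
\begin{align*}
 \delta_{j_{i'}}(t_{i'})-\delta_{j_{i''}}(t_{i''})&\ge S\LL(m)+qS-2qs-\tfrac12hqS,\\
 \delta_{o_{i'}}(t_{i'})-\delta_{o_{i''}}(t_{i''})&\le S\LL(m_\Gamma)+\tfrac12(1+C\sigma)B^2S-qS+\tfrac12hqS .
\end{align*}
The left-hand sides differ by $O(\sigma s)$.
Indeed, $i'$ is near, and either $i''$ is near or $t_{i''}=0$, when all angles are $O(\sigma)$.
Since $B^2/2=2q(1-h)^2$, it follows that
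\begin{equation}\label{eq:excursion}
 hqS\le C\sigma s+S\big[\LL(m_\Gamma)-\LL(m)\big].
\end{equation}

If $i''$ were not near, we would have $S\ge\Theta/2$.
As $\Gamma(\Theta)=0$, we would also have $S\LL(m_\Gamma)\le A\sigma|\Gamma(i's)|\le C\Theta^{2h}$.
Because $\LL(m)\ge0$, this contradicts~\eqref{eq:excursion} for large $\Theta$.

So $i''$ is near, and $S|m-m_\Gamma|\le Cs$.
Now~\eqref{eq:excursion} gives $i''-i'\le C\sigma/(hq)$.
This bound grows only like $\ln^2\Theta$, and therefore $2i_0\le i''\le3i_0$.

\emph{Step 3: the slope exceeds the margin.}
Put $S'=(i''-i_0)s$, and let $m'$ be the mean velocity of the predecessors on $[t_{i''},t_{i_0}]$.
Both endpoints are near, and $r$ is of order $\Theta^{2h}$ throughout this interval.
Hence
\[
 m'=(1-h)(1-2h)\sqrt{1+\kappa}\;a\sigma\,e+o(1).
\]
Write $o=o_{i_0}$, and choose a machine $l$ with $x_o-x_l=h\sigma S'e+O(1)$.
Subtract~\eqref{eq:upper} for the step from $j_{i''}$ to $l$ from the sum of~\eqref{eq:lower} along the predecessors.
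At time $t_{i_0}$ this gives
\begin{equation}\label{eq:steep}
 \frac{\delta_o-\delta_l}{h\sigma S'}\ge\frac{\LL(m')-\LL(m'-h\sigma e)-4q}{h\sigma}\ge m'\cdot e-h\sigma-C\sigma^2-o(1).
\end{equation}

On the other hand, every cell has a copy of the line that defines $e$, and its angle is at most $\sigma$.
By~\eqref{eq:loc1} and~\eqref{eq:loc2}, $\xi_j\cdot e\le a\sigma+C\sigma^{3/2}$ for all $j$.
Cut the segment from $x_l$ to $x_o$ into pieces of length about $\sigma^{-1/2}$, and apply~\eqref{eq:loc3} to machines nearest to their ends.
This bounds the left-hand side of~\eqref{eq:steep} by $a\sigma+C\sigma^{5/4}$.
Letting $\Theta\to\infty$, we obtain
\[
 (1-h)(1-2h)\sqrt{1+\kappa}\;a-h\le a+C\sigma^{1/4}.
\]
This is false for small $h$ and $\sigma$.
Hence some line angle reaches $\sigma$ by time $\Theta\le\TT$.
\end{proof}

\section{Analysis of model systems}\label{sec:examples}

\subsection{Lossless case}

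\begin{lemma}\label{lem:lossless}
If $g_{jl}=0$ on all lines, $\TT=\infty$ and $\sigma$ is small, then $p_c\le C\sigma/L$ for $L\ge2$.
\end{lemma}

\begin{proof}
Divide the cells into two slabs of $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$ layers.
Set $\pi=+p$ on one and $\pi=-p$ on the other.
Suppose that all line angles stay below $\sigma$.
As in Lemma~\ref{lem:local}, the voltages and frequencies are then bounded.
Along a sequence of times tending to infinity, all machines have the same mean frequency $\bar\omega$.
Sum the swing equations over a slab and average in time.
Internal flows cancel, and the $O(L^{d-1})$ border lines each carry $O(\sigma)$.
Thus $D_\Sigma\bar\omega=\pm np+O(\sigma/L)$ for both signs, which proves the claim.
\end{proof}

\subsection{Lossy case}

\begin{cor}
Let $\bar P=\bar E=0$ and $\TT=\infty$, and let the machine parameters be periodic and satisfy~\eqref{eq:damping}.
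In the limit of Theorem~\ref{thm}, the following hold.
\begin{itemize}
\item[I.] On the hypercubic lattice with identical lines, in any dimension,
\[
 p_c\sim\frac{g\,\sigma^2}{2\ln^2L}.
\]
\item[II.] On a ring with repeating susceptances $b_1,\dots,b_n$ and a common loss factor $l_f=g/b>0$,
\[
 p_c\sim\frac{l_f\,\sigma^2}{2\ln^2L}\;\frac{(\min_ib_i)^2}{n}\sum_{i=1}^n\frac1{b_i}.
\]
\end{itemize}
\end{cor}

\begin{proof}
For a common loss factor, the homogeneous system~\eqref{eq:lpf} is solved by $\epsilon=0$ and $\sum_lb\Delta y=0$.
In case I the angles are linear in the lattice coordinates, so $\ell(\xi)=g|\xi|^2$ in these coordinates and $\ell_*=g$.
In case II a flow $F$ produces the angles $F/b_i$.
The margin is used up at $F=\min_ib_i$, and~\eqref{eq:ell} gives the stated value.
\end{proof}

The algebraic connectivity $\lambda_2$ of a periodic grid is of order $L^{-2}$.
For $\TT=\infty$, Theorem~\ref{thm} and Lemma~\ref{lem:lossless} can therefore be written as
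\[
 p_c\sim\frac{2\ell_*\sigma^2}{\ln^2\lambda_2}\quad\text{with losses},\qquad\qquad
 p_c=O\big(\sigma\sqrt{\lambda_2}\,\big)\quad\text{without losses}.
\]
For a small fixed angle limit, a sufficiently large lossy grid thus withstands stronger fluctuations than its lossless counterpart, and the ratio diverges with $L$.

\section{Conclusion}\label{sec:conclusion}

The tolerance of a large periodic grid to fluctuating injections has been determined to leading order, with inertia, voltage dynamics and Ohmic losses all retained.
It equals the loss per machine of the critical transit flow, divided by $2\ln^2\min(L,\TT)$.
Losses weaken the dependence on the algebraic connectivity from a power to a logarithm.
They do not remove it: for a small fixed angle limit, no positive amplitude is safe at every size and for all times.
The amplitude is limited by a regional deficit that travels through the grid with logarithmically increasing speed.

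The result requires a periodic network without shunts, the damping condition~\eqref{eq:damping} and a small angle limit.
It is asymptotic, and the proof gives no explicit size from which it applies.
It concerns the worst case, and the event it locates is the violation of the angle limit, which need not be a loss of synchrony.
Whether the same law holds for networks without periodicity, and what replaces it for random fluctuations, remain open.

\end{document}
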